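# Steering a Consistent Linear Recommender with Hidden Features in Polylogarithmically Many Clicks via False Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who joins a new service can shorten the cold start by entering well-chosen ratings. We determine how much $K$ clicks can achieve when the training method is unknown. We assume that the service labels its $N$ items by a linear rule in $d$-dimensional features, no two of which are parallel, and that it fits the ratings whenever a linear rule can. The user's desired labeling is also assumed to be linear. Let $d\ge3$ and $3d\le K\le N/18$. Truthful ratings can leave $\Omega(dN/K)$ items mislabeled. We show that when a few ratings may be false, the optimal worst-case number of mislabeled items is

$$\Theta\!\left(\frac{d\log (N/d)}{\log (K/d)}\right).$$

Our algorithm, Fibber, attains this bound in expected polynomial time when the features are visible. It also attains it with no knowledge of the features, using $K$ clicks in expectation, provided that $K\ge Cd^4\log^6N$ and the user can read the predictions and retract ratings. If the features are hidden and ratings cannot be retracted, the worst case returns to $\Omega(dN/K)$.

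## 1 Introduction

A recommender system knows little about a new user, although the user may have built up years of history elsewhere. Sato (2025) proposed that the user carry this history over without help from the provider, by rating $K$ items on the new service. The resulting algorithm, Pretender, chooses ratings whose empirical distribution is close to that of the old history. Its guarantee does not depend on the training method. Its regret is $O(K^{-1/2})$ for the maximum mean discrepancy and $O(K^{-1/(d+2)})$ for the Wasserstein distance.

Two obstacles remain. High accuracy takes many clicks at these rates. The user also needs the features that the service uses, which are hidden in collaborative filtering, and Sato leaves this case open. Results on machine teaching suggest that the first obstacle is inherent. Against an arbitrary learner that fits its data, the best $K$ examples of a linear rule can leave an error rate of order $1/K$ (Hanneke et al., 2025). The method of Dasgupta et al. (2019) for hidden features pays for the size of the smallest teaching set, which can be the whole catalog.

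Both results concern truthful examples, and this restriction turns out to be the cause. Place $N$ items on a circle and suppose that the user likes all of them. After $K$ thumbs up, a line can still cut off about $N/K$ unrated items. Now give one item a false thumbs down and give its two neighbors a thumbs up. Every linear rule that fits these three ratings mislabels exactly one item.

We show that a version of this works for every catalog without parallel feature vectors, for every linear preference, and in every dimension. Moreover, the user can find the right false ratings without seeing any features. For services that fit the ratings with a linear rule, we prove the following.

- **Visible features.** For every $K\ge3d$, we compute at most $K$ ratings that force $O(d\log(eN/d)/\log(K/d))$ mistakes (Theorem 3.3).
- **Hidden features.** A user who can read the predictions and retract ratings reaches the same bound with $K$ expected clicks once $K\ge Cd^4\log^6N$ (Theorem 3.8). This is our main result.
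- **Optimality.** For $d\ge3$ and $3d\le K\le N/18$, the bound is tight up to a constant factor (Theorem 3.9). In this range, forbidding false ratings raises it to $\Omega(dN/K)$. So does forbidding retractions when the features are hidden (Proposition 4.3).

For fixed $d\ge3$, reaching $O(\log N)$ mistakes therefore takes $\Omega(N/\log N)$ truthful clicks in the worst case. With false ratings it takes $O(1)$ clicks if the features are visible and $O(\log^6N)$ if they are hidden.

## 2 Problem Setting

The target service has items $[N]=\{1,\dots,N\}$ with features $v_1,\dots,v_N\in\mathbb R^d$, where $N\ge d\ge2$. It scores item $i$ by $\langle\theta,v_i\rangle$ for a user vector $\theta$, as matrix factorization and two-tower systems do once their item embeddings are fixed. A *model* is an element of

$$\mathcal H=\big\{(\operatorname{sign}\langle\theta,v_i\rangle)_{i\in[N]} : \theta\in\mathbb R^d,\ \langle\theta,v_i\rangle\ne0\text{ for all }i\big\}.$$

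A partial labeling of the items by $\pm1$ is *realizable* if some model agrees with it. The user's current ratings form a partial labeling, the *profile*, which starts empty. A *click* adds or removes one rating.

From the source history, the user has formed a desired labeling $h\in\{\pm1\}^N$ of the target items, for example by training a predictor. A rating is *false* if it differs from $h$. Write $\Delta(c,g)=\{i:c(i)\ne g(i)\}$ and $\operatorname{dist}(c,g)=|\Delta(c,g)|$. A model $g$ makes $\operatorname{dist}(g,h)$ *mistakes*.

> **Problem (Preference Transfer to a Consistent Linear Service).**
> **Input:** The labeling $h$, the dimension $d$, and a click budget $K$. With *visible* features, the user is also given $v_1,\dots,v_N$. With *hidden* features, the user can instead read the currently displayed model at any time, at no cost in clicks.
> **Output:** A sequence of clicks after which the displayed model makes few mistakes.

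Unless stated otherwise, all results use the following assumptions.

**Assumption 2.1 (Distinct Features).** No $v_i$ is a scalar multiple of another.

**Assumption 2.2 (Consistent Service).** The service always displays a model in $\mathcal H$. If the profile is realizable, the displayed model agrees with it.

**Assumption 2.3 (Linear Preference).** $h\in\mathcal H$.

When the features include a constant coordinate, Assumption 2.1 only asks that they be distinct. Assumption 2.2 covers hard-margin classifiers, the perceptron run to convergence, and sampling among the rules that fit. The service may choose its model adversarially, using everything except the user's future coin flips. Section 4.1 relaxes Assumptions 2.2 and 2.3.

Three things make the problem difficult.

- **Unrated items are unprotected.** The service may mislabel any set of items that the ratings leave open.
- **A false rating can be expensive.** Flipping one item may force the service to flip many others.
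- **The expense is hard to observe.** A bad display does not reveal whether the ratings forced the mistakes or the service chose them.

Throughout, $\Lambda=d\ln(eN/d)$ and $\ell=\lceil\log_2N\rceil$. Note that $1+\ln N\le\Lambda=O(d\ell)$. All implied constants are absolute.

## 3 Fibber

Fibber (**F**ew **I**nverted **B**its for **BE**tter **R**ecommendations) replaces $h$ by a nearby model that is much cheaper to teach. We first show that such a model exists, and then find it in each of the two settings.

### 3.1 Formulating the Problem as a Search for a Small Boundary

We use three standard properties of linear rules. An *edge* is a pair of models at distance one.

**Lemma 3.1.**

(a) $|\mathcal H|\le e^\Lambda$, and every $G\subseteq\mathcal H$ contains at most $d|G|$ edges.

(b) Any $c,g\in\mathcal H$ are joined by a path of edges that flips each item of $\Delta(c,g)$ once and flips no other item.

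(c) A partial labeling is realizable if all its restrictions to at most $d+1$ items are realizable.

Appendix A gives the references and short proofs.

Let $c^i$ denote $c$ with item $i$ flipped. The *boundary* of a model $c$ is $\partial c=\{i:c^i\in\mathcal H\}$. By (b), every other model differs from $c$ on an item of $\partial c$. Rating $\partial c$ according to $c$ therefore forces the service to display $c$. The boundary of $h$ may contain all $N$ items, but a model with a small boundary is always close by.

**Proposition 3.2.** For every $K>2d$ there is a model $c$ with $|\partial c|\le K$ and $\operatorname{dist}(c,h)\le\Lambda/\ln(K/d-1)$.

*Proof.* Let $\lambda=K/d-1>1$, and let $B_t$ be the set of models within distance $t$ of $h$. Take the least $t\ge0$ with $|B_{t+1}|\le\lambda|B_t|$. Then $\lambda^t\le|B_t|\le e^\Lambda$, so $t\le\Lambda/\ln\lambda$. The sum $\sum_{c\in B_t}|\partial c|$ counts each edge inside $B_t$ twice and each edge leaving $B_t$ once. All these edges lie in $B_{t+1}$. By Lemma 3.1(a), the sum is at most $d|B_t|+d|B_{t+1}|\le K|B_t|$. Hence some $c\in B_t$ has $|\partial c|\le K$. ∎

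### 3.2 Fibber for Visible Features

The ball $B_t$ can be exponentially large in $d$, so we search by a random walk. Let $K\ge3d$, $\lambda=2K/(5d)$, and $T=\lceil5000N\Lambda/d\rceil$.

1. **(Initialization)** Set $c=h$ and draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. **(Random Walk)** Repeat $\tau$ times: draw $i\in[N]$ uniformly and decide by linear programming whether $c^i\in\mathcal H$. If so, replace $c$ by the member of $\{c,c^i\}$ closer to $h$ with probability $\lambda/(1+\lambda)$, and by the other member otherwise.
3. **(Verification)** If $|\partial c|\le K$ and $\operatorname{dist}(c,h)\le140\Lambda/\ln(K/d)$, rate $\partial c$ according to $c$. Otherwise start again.

**Theorem 3.3.** For visible rational features and $K\ge3d$, this algorithm runs in expected polynomial time. It outputs at most $K$ ratings. Exactly one model agrees with them, and that model makes at most $140\Lambda/\ln(K/d)$ mistakes.

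*Proof sketch.* The walk need not mix. Its relative entropy to the stationary distribution starts at no more than $\Lambda$, so it barely decreases in a typical step. At such a step, the two ends of a typical edge have comparable probability. Lemma 3.1(a) then bounds the expected boundary size. Appendix B gives the details. ∎

The theorem gives an end-to-end guarantee under a density ratio condition like the one used by Sato (2025).

**Corollary 3.4.** Let $v_i=(x_i,1)$, where the $x_i$ are drawn independently from a distribution $Q$ without atoms. Let $P$ be the distribution of the user's labeled items, and suppose that its feature marginal is at most $r^*Q$. Let $\hat f$ be an affine classifier trained independently of the catalog, and let $h$ be its labeling of the catalog. Run Fibber with $K=3d$. With probability at least $1-\delta$, every affine classifier $f$ that fits the ratings satisfies

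$$P(f(x)\ne y)\le P(\hat f(x)\ne y)+O\!\left(r^*\,\frac{d\log N+\log(1/\delta)}{N}\right).$$

*Proof.* We use the convention $\operatorname{sign}0=+1$. Raising the bias slightly shows that every affine classifier induces a member of $\mathcal H$. Assumption 2.1 holds almost surely.

The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) applies to any family of sets of VC dimension at most $d$. It implies that, with probability at least $1-\delta$, every set $A$ in the family satisfies

$$Q(A)\le\frac{2|\{i:x_i\in A\}|+O(\Lambda+\log(1/\delta))}{N}.$$

Apply it to the sets $\{x:f(x)\ne\hat f(x)\}$. If $f$ fits the ratings, this set contains $O(\Lambda)$ catalog items by Theorem 3.3. Multiplying by $r^*$ bounds its probability under $P$. ∎

Thus $3d$ clicks transfer the user's own predictor, with an error that vanishes as the catalog grows. The corresponding bound of Sato (2025) contains a term $O(K^{-1/2})$. It holds under a different assumption on the service, namely that the loss has bounded norm in a reproducing kernel Hilbert space.

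### 3.3 Fibber for Hidden Features

Without the features, the user cannot solve the linear programs above. Deciding whether $c^i\in\mathcal H$ by entering all of $c^i$ would cost $N$ clicks, and there are $N$ candidates for $i$. We remove both factors of $N$, and then use a walk with only $O(\Lambda)$ steps.

**Probing.** The first subroutine adapts the online set cover method of Alon et al. (2009), which Dasgupta et al. (2019) brought to teaching. $\mathrm{Probe}(f,M)$ takes a partial labeling $f$ with domain $A$ and an integer $M\ge1$. It keeps weights $w_i$ for $i\in A$. Let $\gamma=\Lambda+1$. Whenever $w_i$ rises by an amount $a$, Probe enters the rating $(i,f(i))$ with probability $1-e^{-\gamma a}$, unless the rating is already present.

1. Clear the profile, and raise every $w_i$ from $0$ to $1/N$.
2. For $t=1,\dots,M$, read the displayed model $g_t$ and let $E_t=\{i\in A:g_t(i)\ne f(i)\}$.
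   - If $g_t$ disagrees with the profile, return "unrealizable".
   - Otherwise, if $w(E_t)\ge1$, abandon this attempt and go back to step 1.
   - Otherwise, double $w_i$ for every $i\in E_t$.
3. Return the list $g_1,\dots,g_M$.

**Lemma 3.5.** Probe returns "unrealizable" only if $f$ is unrealizable. If it returns a list, each item of $A$ is labeled differently from $f$ by at most $\ell$ entries. Conditional on any past, it uses $O(\Lambda M)$ clicks in expectation, including the later removal of its ratings.

*Proof.* The profile is always a restriction of $f$, which gives the first claim. A weight starts at $1/N$ and is doubled only when it is below $1$. It is therefore doubled at most $\ell$ times, which gives the second claim.

Each round adds less than $1$ to the total weight. An attempt thus enters at most $\gamma(M+1)$ ratings in expectation.

It remains to bound the number of attempts. Fix $g\in\mathcal H$, let $E=\{i\in A:g(i)\ne f(i)\}$, and consider

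$$Y_g=e^{\gamma w(E)}\cdot\mathbf 1[\text{no item of }E\text{ is rated}].$$

Raising a weight in $E$ by $a$ multiplies $Y_g$ by $e^{\gamma a}$ with probability $e^{-\gamma a}$, and by $0$ otherwise. So $Y_g$ is a martingale with initial value $1$, and an attempt has a bounded number of steps. If the attempt is abandoned on reading $g$, then $g$ agrees with the profile and $w(E)\ge1$, so $Y_g\ge e^\gamma$. By Markov's inequality and a union bound, an attempt is abandoned with probability at most $e^{\Lambda-\gamma}=1/e$. ∎

As in the reweighting algorithm of Clarkson (1995), small certificates of infeasibility turn this into an exact test.

**Corollary 3.6.** The user can decide without error whether a given partial labeling is realizable, using $O(d\ell\Lambda)$ clicks in expectation.

*Proof.* Run $\mathrm{Probe}(f,(d+1)\ell+1)$ and suppose that it returns a list. For any set of at most $d+1$ items, at most $(d+1)\ell$ entries differ from $f$ on that set. Some entry therefore agrees with $f$ on it. By Lemma 3.1(c), $f$ is realizable. ∎

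The test works even if the service never displays a model that agrees with all of $f$.

**Finding a boundary item.** Given distinct models $c$ and $g$, the subroutine $\mathrm{Boundary}(c,g)$ finds an item of $\Delta(c,g)$ that can be flipped on its own.

List $\Delta(c,g)$ in a uniformly random order $z_1,\dots,z_n$. For $j\in\{z_1,\dots,z_t\}$, let $f_{t,j}$ be the restriction of $c^j$ to $[N]\setminus\{z_{t+1},\dots,z_n\}$. Define $j_1=z_1$ and

$$j_{t+1}=\begin{cases}j_t&\text{if }f_{t+1,j_t}\text{ is realizable},\\ z_{t+1}&\text{otherwise.}\end{cases}$$

We call the second case a *swap*. The output is $j_n$.

The subroutine does not test every $t$. For fixed $j$, the labeling $f_{t,j}$ only gains constraints as $t$ grows. Binary search with Corollary 3.6 therefore finds the next swap, or shows that there is none, in $O(\ell)$ tests.

**Lemma 3.7.** $\mathrm{Boundary}(c,g)$ returns an item of $\partial c\cap\Delta(c,g)$. Conditional on any past, it uses $O(d\ell^3\Lambda^2)$ clicks in expectation.

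*Proof.* We first show by induction that $f_{t,j_t}$ is realizable. For $t=1$, the model $g$ agrees with it. A step without a swap preserves the claim by definition.

Suppose that $u\in\mathcal H$ agrees with $f_{t,j_t}$ and that the next step is a swap. Then $u$ differs from $c$ at both $j_t$ and $z_{t+1}$. Follow the path of Lemma 3.1(b) from $c$ to $u$, and stop when the first of these two items is flipped. If that item were $j_t$, the current model would agree with $f_{t+1,j_t}$, which is unrealizable. So it is $z_{t+1}$, and the current model agrees with $f_{t+1,z_{t+1}}$. This completes the induction. Since $f_{n,j_n}=c^{j_n}$, the output lies in $\partial c$.

Next we count swaps. Let $u_t$ be the lexicographically first model that agrees with $f_{t,j_t}$, and let $U_t=\Delta(c,u_t)\setminus\{j_t\}$. This set is determined by $z_1,\dots,z_t$ and is contained in $\{z_{t+1},\dots,z_n\}$. A swap at the next step requires $z_{t+1}\in U_t$, which has conditional probability $|U_t|/(n-t)$.

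There are at most $Ne^\Lambda\le e^{2\Lambda}$ sets of the form $\Delta(c,u)\setminus\{j\}$. A fixed $m$-element subset of $\Delta(c,g)$ avoids $z_1,\dots,z_t$ with probability at most $e^{-mt/n}$. Hence $\Pr[|U_t|\ge sn/t]\le e^{2\Lambda-s}$ for every $s>0$. Integrating gives $\mathbb E|U_t|\le(2\Lambda+1)n/t$. The expected number of swaps is at most

$$(2\Lambda+1)\sum_{t=1}^{n-1}\frac{n}{t(n-t)}=O(\Lambda\ell).$$

The subroutine thus makes $O(\Lambda\ell^2)$ tests in expectation. Each has conditional expected cost $O(d\ell\Lambda)$. ∎

**The walk.** To avoid displaying $c$ during a long probe, the service must spread its disagreements with $c$ over many items. This lets the user flip a boundary item that is hard to predict. There are too few models for this to happen many times in a row.

Fix an integer $\lambda\ge2$, and let $T=\lceil(\Lambda+1)/\ln\lambda\rceil$ and $M=(\lambda+1)T\ell$. A *pass* sets $c=h$ and repeats the following steps $T$ times.

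1. **(Probing)** Run $\mathrm{Probe}(c,M)$. If it reads a model equal to $c$, stop the whole algorithm at once and keep the current profile.
2. **(Random Selection)** Discard the entries of the list that differ from $c$ on an item of $\Delta(h,c)$. Draw $g$ uniformly from the remaining entries.
3. **(Flip)** Set $i=\mathrm{Boundary}(c,g)$ and replace $c$ by $c^i$.

If a pass ends without stopping, a new pass begins.

**Theorem 3.8.** With hidden features, against every consistent service, this algorithm stops after $O((\lambda+d\ell^2)\ell\Lambda^3)$ clicks in expectation. When it stops, the displayed model makes fewer than $(\Lambda+1)/\ln\lambda$ mistakes.

Consequently, there is an absolute constant $C$ such that, for every $K\ge Cd^4\ell^6$, at most $K$ expected clicks suffice to reach a model with

$$O\!\left(\frac{d\log(eN/d)}{\log K}\right)$$

mistakes. The user's expected running time is polynomial in $N$ and $K$.

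*Proof.* By Lemma 3.7, $c$ is always a model, so step 1 either stops or returns a list. In the second case every entry differs from $c$. Step 2 ensures that no item is flipped twice in a pass. After $s$ flips we therefore have $\operatorname{dist}(c,h)=s$. The algorithm can stop only when $s\le T-1$, which proves the mistake bound.

By Lemma 3.5, step 2 discards at most $T\ell$ entries and leaves at least $\lambda T\ell$. A given item lies in $\Delta(c,g)$ for at most $\ell$ of them. Conditional on everything before the draw of $g$, any given item is thus flipped with probability at most $1/(\lambda T)$. A pass follows any given sequence of $T$ flips with probability at most $(\lambda T)^{-T}$.

A pass that does not stop ends at a model at distance $T$ from $h$. That model determines the set of flipped items, so it arises from at most $T!$ sequences. Hence

$$\Pr[\text{the pass does not stop}]\le e^\Lambda\,T!\,(\lambda T)^{-T}\le e^\Lambda\lambda^{-T}\le1/e.$$

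This holds conditional on all earlier passes, so the expected number of passes is less than $2$. Since $T=O(\Lambda)$, Lemmas 3.5 and 3.7 bound the conditional expected cost of a pass by

$$T\cdot O(\Lambda M+d\ell^3\Lambda^2)=O\big((\lambda+d\ell^2)\ell\Lambda^3\big).$$

For the second statement, bound the total expected cost by $C_0(\lambda+d\ell^2)d^3\ell^4$. Set $C=2C_0$ and $\lambda=\lfloor K/(Cd^3\ell^4)\rfloor$. Then $\lambda\ge d\ell^2\ge2$, so the cost is at most $K$. Also $K\le2C\lambda d^3\ell^4\le2C\lambda^4$, so $\ln K=O(\ln\lambda)$. The same accounting bounds the expected number of rounds of Probe by $O(K)$, and each round takes $O(N)$ operations. ∎

### 3.4 Optimality of Fibber

Proposition 3.2 can be tight only if balls in $\mathcal H$ grow exponentially for many steps. Hyperbolic geometry provides such catalogs.

**Theorem 3.9.** Let $d\ge3$ and $3d\le K\le N/9$. There are a catalog satisfying Assumption 2.1 and an $h\in\mathcal H$ such that every realizable profile with at most $K$ ratings, truthful or not, agrees with a model that makes at least

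$$\frac{d\ln(N/d)}{80\ln(K/d)}$$

mistakes.

*Proof sketch.* Take the items to be lines of a tiling of the hyperbolic plane by right-angled $q$-gons. A polygon with fewer than $q/2$ sides has too little area to contain a tile. Fewer than $q/2$ ratings therefore let the user vector leave the hyperbolic plane, and on its way out it crosses many lines. We use $\lfloor d/3\rfloor$ independent copies. Appendix C gives the details. ∎

Consider the service that displays the worst model agreeing with the profile, and displays $-h$ if there is none. A strategy with $K$ expected clicks ends with at most $2K$ ratings with probability at least $1/2$. Applying Theorem 3.9 with $2K$ shows that the mistake bounds of Theorems 3.3 and 3.8 are optimal up to constant factors for $d\ge3$ and $K\le N/18$, in the ranges where they apply.

## 4 Discussions

### 4.1 Discussion on Variants

The labeling $h$ is usually an estimate, and it need not be linear in the service's features. The next result drops Assumption 2.3. The user does not need to know how far $h$ is from $\mathcal H$.

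**Proposition 4.1.** Let $h\in\{\pm1\}^N$ be arbitrary, $\mathrm{OPT}=\min_{g\in\mathcal H}\operatorname{dist}(g,h)$, and $0<\delta\le1/2$. With hidden features and $O(d^4\ell^7\log(1/\delta))$ expected clicks, the user can stop, with probability at least $1-\delta$, at a displayed model with at most $96\Lambda(\mathrm{OPT}+1)$ mistakes.

*Proof sketch.* Run Fibber on a random sub-catalog that is sparse enough to miss the errors of the best model. Appendix D gives the details. ∎

The benefit of false ratings also survives if the service misfits some of them. The following is an existence statement, with no claim about running time.

**Proposition 4.2.** For every $h\in\mathcal H$ and integer $k\ge1$, there is a realizable profile with at most $200k\Lambda$ ratings such that every model violating at most $k$ of them makes at most $110k\Lambda$ mistakes.

*Proof sketch.* Move from $h$ to an approximate local minimum of a kernel density on $\mathcal H$. Rate the items on which nearby models often disagree with it. Appendix E gives the details. ∎

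### 4.2 False Ratings and Retractions Are Both Necessary

**Proposition 4.3.** Let $d\ge3$ and $3d\le K\le N/9$.

(a) For some catalog and some $h\in\mathcal H$, every truthful profile with at most $K$ ratings agrees with a model that makes at least $dN/(40K)$ mistakes.

(b) Take any randomized strategy for hidden features that makes at most $K$ clicks and never removes a rating. For some catalog, some $h\in\mathcal H$, and some consistent service, it ends with at least $dN/(480K)$ expected mistakes.

Part (a) is the classical example of points in convex position. Both parts are proved in Appendix F. Rating $K$ random items truthfully leaves $O((dN/K)\log(K/d))$ expected mistakes (Blumer et al., 1989). In the worst case, under either restriction, no strategy improves on random clicking by more than a logarithmic factor.

### 4.3 Limitation: What the Service Must Provide

Regularized methods such as ridge regression need not fit the ratings, and Theorems 3.3 and 3.8 do not cover them. Some condition like Assumption 2.1 is necessary, because replacing each item by $r$ copies multiplies the lower bound of Theorem 3.9 by $r$.

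Theorem 3.8 requires reading the predictions for the whole catalog. Its guarantee concerns the model displayed when the algorithm stops. That model persists if the service is a fixed function of the profile, but it need not be the only model that fits. Finally, $d^4\log^6N$ is smaller than $N$ only for very large catalogs or small dimensions. We do not claim that these exponents are optimal, and we report no experiments.

## 5 Related Work

### 5.1 Cold Start Problem and User-side Methods

Most cold start methods are run by the provider, using for instance item content (Schein et al., 2002) or an initial interview (Zhou et al., 2011). Sato (2025) introduced the user-side problem and treated it as a quadrature problem. We keep its fixed catalog, binary ratings, and unknown training method, and we ask directly about the final predictions. Dean et al. (2020) study which items a user can reach by changing ratings, for a known matrix factorization model.

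### 5.2 Machine Teaching

Teaching an arbitrary consistent learner goes back to Goldman and Kearns (1995). Hanneke et al. (2025) show that the best truthful selection of $K$ examples has worst-case error rate $\tilde\Theta(1/K)$ for classes with finite VC dimension and infinite star number, including halfspaces in the plane. They also point out that $O(d)$ truthful examples suffice for the particular learner that maximizes the margin. Our lower bounds concern learners about which nothing is known beyond consistency.

Dasgupta et al. (2019) teach a learner with a hidden class using $O(t\log|\mathcal H|\log N)$ examples, where $t$ is the size of the smallest teaching set of the target. Cicalese et al. (2020) develop this setting further. For linear rules, $t=|\partial h|$, which can equal $N$. Theorem 3.8 removes the dependence on $t$. In exchange it uses false ratings and retractions and allows a few mistakes, and we show that each of these is necessary.

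A uniformly random linear rule is known to have an expected boundary size of $O(d)$ (Cover, 1965; Fukuda et al., 1991; Doliwa et al., 2014; Kumar et al., 2020; see also Anthony, 2026). Such an average says nothing about a prescribed preference. Proposition 3.2 localizes it by ball growing, a standard technique in graph decomposition (Awerbuch, 1985). The analysis of Theorem 3.3 follows the principle of locally stationary distributions of Liu et al. (2024).

To our knowledge, the tradeoff between clicks and mistakes, the boundary search and walk of Section 3.3, and the hyperbolic lower bound are new.

## 6 Conclusion

We studied preference transfer for a linear preference and a consistent linear service with non-parallel features.

- For $d\ge3$ and $3d\le K\le N/18$, the optimal worst-case number of mistakes is $\Theta(d\log(N/d)/\log(K/d))$ (Sections 3.2 and 3.4).
- Hiding the features changes this by at most a constant factor once $K\ge Cd^4\log^6N$, if the user can read predictions and retract ratings (Section 3.3).
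- Without false ratings, or with hidden features and no retractions, the worst case is $\Omega(dN/K)$ (Section 4.2).

It remains open whether $d\cdot\operatorname{polylog}N$ clicks suffice with hidden features, and whether Proposition 4.2 has a counterpart in that setting.

## A Proof of Lemma 3.1

(a) The class $\mathcal H$ and all its subsets have VC dimension at most $d$. A set $G\subseteq\{\pm1\}^N$ of VC dimension at most $d\le N$ has at most $(eN/d)^d$ elements (Sauer, 1972). It contains at most $d|G|$ pairs at distance one (Haussler et al., 1994).

(b) The vectors that induce a given model form an open set. Fix $\theta$ inducing $c$. By Assumption 2.1, $v_i^\perp\cap v_j^\perp$ has dimension $d-2$ for $i\ne j$, so together with $\theta$ it spans a proper subspace. Choose $\theta'$ inducing $g$ outside these finitely many subspaces. The segment from $\theta$ to $\theta'$ never meets two of the hyperplanes $v_i^\perp$ at the same point. Each score is affine along the segment, so it changes sign once if $i\in\Delta(c,g)$ and never otherwise. The models met along the segment form the required path.

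(c) A partial labeling $f$ is realizable exactly when the strict inequalities $f(i)\langle\theta,v_i\rangle>0$ have a solution, because a small perturbation removes ties on the other items. By Gordan's theorem, there is no solution exactly when $0\in\operatorname{conv}\{f(i)v_i\}$. By Carathéodory's theorem, at most $d+1$ items witness this inclusion. ∎

## B Proof of Theorem 3.3

Note that $\lambda\ge6/5$. Let $\pi(c)=\lambda^{-\operatorname{dist}(c,h)}/Z$ be a probability distribution on $\mathcal H$, so that $Z\le e^\Lambda$. Let $\rho_t$ be the law of the walk after $t$ steps, and let $F_t=\mathrm{KL}(\rho_t\|\pi)$. Then $F_t\ge0$ and $F_0=\ln Z\le\Lambda$.

For an edge $e$, let $\rho_t(e)$ be the total probability of its two ends, and let $m_t(e)$ be the smaller of the two probabilities. Define

$$D_t(e)=\rho_t(e)\,\mathrm{KL}\big(\rho_t(\cdot\mid e)\,\|\,\pi(\cdot\mid e)\big),$$

with $D_t(e)=0$ when $\rho_t(e)=0$.

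**Decrease of relative entropy.** The edges that flip a fixed item $i$ are disjoint. A step that draws $i$ keeps the mass of each such edge and replaces the conditional law on it by that of $\pi$. By the chain rule, this lowers the relative entropy by the sum of $D_t(e)$ over those edges. Averaging over $i$ and using the convexity of relative entropy gives

$$\sum_eD_t(e)\le N(F_t-F_{t+1}).\tag{1}$$

**Distance.** Writing $\mathrm{Ent}$ for Shannon entropy, we have

$$F_t=-\mathrm{Ent}(\rho_t)+\ln\lambda\cdot\mathbb E_{\rho_t}\operatorname{dist}(c,h)+\ln Z.$$

By (1), $F_t\le F_0=\ln Z$. Since $\mathrm{Ent}(\rho_t)\le\Lambda$, and $\ln\lambda\ge\frac17\ln(K/d)$ for $K/d\ge3$,

$$\mathbb E_{\rho_t}\operatorname{dist}(c,h)\le\frac{\Lambda}{\ln\lambda}\le\frac{7\Lambda}{\ln(K/d)}.\tag{2}$$

**Boundary size.** Let $p=1/(1+\lambda)$. Under $\pi(\cdot\mid e)$, both ends of $e$ have probability at least $p$. We claim that

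$$p\,\rho_t(e)\le1.1\,m_t(e)+500\,D_t(e).\tag{3}$$

This is immediate if $m_t(e)\ge p\rho_t(e)/1.1$. Otherwise one end has probability below $p/1.1$ under $\rho_t(\cdot\mid e)$. The inequality $\mathrm{KL}(\mu\|\nu)\ge\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$ then gives

$$D_t(e)\ge\rho_t(e)\,p\,(1-1.1^{-1/2})^2\ge p\,\rho_t(e)/500,$$

which proves (3).

Applying Lemma 3.1(a) to the level sets of $\rho_t$ gives

$$\sum_em_t(e)\le\int_0^\infty d\,\big|\{c:\rho_t(c)>s\}\big|\,\mathrm ds=d.$$

Also $\mathbb E_{\rho_t}|\partial c|=\sum_e\rho_t(e)$. Sum (3) over the edges, average over $t<T$, and use (1). The model reached at the random time $\tau$ satisfies

$$\mathbb E|\partial c|\le(1+\lambda)\Big(1.1d+\frac{500N\Lambda}{T}\Big)\le1.2(1+\lambda)d\le0.88K,$$

because $1+\lambda\le\frac{11}{15}K/d$.

By this bound, (2), and Markov's inequality, verification fails with probability at most $0.88+0.05=0.93$. The expected number of restarts is therefore constant, and each run solves $O(N\log N)$ linear programs. By Section 3.1, $c$ is the only model that agrees with the output. ∎

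## C Proof of Theorem 3.9

We use the following classical facts (Ratcliffe, 2006).

- For each $q\ge5$, the hyperbolic plane has a locally finite, edge-to-edge tiling by compact regular right-angled $q$-gons, with four tiles at each vertex.
- A convex $k$-gon with angles $\alpha_1,\dots,\alpha_k$ has area $(k-2)\pi-\sum_j\alpha_j$. Ideal vertices are allowed and have angle zero.
- In the projective model, points are the rays of the open cone $\mathcal C=\{\theta\in\mathbb R^3:\theta_3>(\theta_1^2+\theta_2^2)^{1/2}\}$. Lines are the nonempty intersections of $\mathcal C$ with planes through the origin.

**Lemma C.1.** Let $q\ge5$, $t\ge1$, and $n\ge2q^t$. There are $n$ pairwise non-parallel vectors in $\mathbb R^3$ and a model $h$ such that every realizable profile with fewer than $q/2$ ratings agrees with a model at distance at least $t$ from $h$.

*Proof.* Four right angles meet at every vertex of the tiling, so the sides of the tiles join into complete lines. Call these lines *walls*. No wall meets the interior of a tile. Each wall has the form $v^\perp\cap\mathcal C$, and distinct walls have non-parallel normals.

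Fix $\theta^*$ in the interior of a tile. Call a tile *near* if it can be reached from this one by crossing at most $t-1$ sides. There are at most $2q^{t-1}$ near tiles, so their sides lie on at most $2q^t$ walls. Choose $n$ walls that include all of these, and let their normals be the features. Let $h$ be the model induced by $\theta^*$.

Take a realizable profile with fewer than $q/2$ ratings. Let $V$ be the nonempty open convex cone of vectors that satisfy it strictly. Suppose that $V\subseteq\mathcal C$. Then $V$ is the interior of a convex hyperbolic polygon, possibly with ideal vertices, with $k<q/2$ sides. Its sides lie on walls, so it contains the interior of a tile. Its area is at most $(k-2)\pi$, whereas a tile has area $(q/2-2)\pi$. This is a contradiction.

Hence $V$ contains a nonempty open set outside the closure of $\mathcal C$. Choose $\theta$ in this set, avoiding the planes of the walls and the countably many planes spanned by $\theta^*$ and a vertex of the tiling. In particular, $\theta$ is not a multiple of $\theta^*$.

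The part of the segment from $\theta^*$ to $\theta$ inside $\mathcal C$ is an infinite geodesic ray through no vertex. It crosses infinitely many sides, and the segment crosses the plane of each wall at most once. The first $t$ sides crossed belong to near tiles. So at least $t$ items have scores of opposite signs under $\theta^*$ and $\theta$. ∎

**Product construction.** Let $m=\lfloor d/3\rfloor\ge d/5$. Split the items into $m$ groups, each of size at least $n=\lfloor N/m\rfloor$. Give each group its own three coordinates, and set its other coordinates to zero. Then $\mathcal H$ is the product of the classes of the groups.

Set $q=\lfloor4K/m\rfloor+1$ and $t=\lfloor\ln(n/2)/\ln q\rfloor$. From $N\ge9K\ge8K+3m$ we get $n\ge2q$, so $t\ge1$. We also have $n/2\ge N/d$ and $5\le q\le21K/d\le(K/d)^4$. Therefore

$$t\ge\frac{\ln(n/2)}{2\ln q}\ge\frac{\ln(N/d)}{8\ln(K/d)}.$$

Use Lemma C.1 in each group. A profile with at most $K$ ratings has fewer than $q/2$ ratings in more than $m/2$ groups. If it is realizable, it agrees with a model that makes at least $t$ mistakes in each of those groups. The total is at least $mt/2\ge dt/10$. ∎

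## D Proof of Proposition 4.1

The proofs in Section 3.3 use $N$ and $e^\Lambda$ only as upper bounds on the numbers of items and models. They therefore apply to any sub-catalog on which $h$ is realizable, with predictions outside it ignored.

For $k=1,2,4,\dots,2^{\ell+1}$ in turn, perform $\lceil4\ln(1/\delta)\rceil$ trials. In a trial, put each item in a set $A$ independently with probability $1/(2k)$, and test whether $h$ is realizable on $A$. If it is, run the algorithm of Theorem 3.8 on $A$ with $\lambda=2$. The displayed model then makes at most $(\Lambda+1)/\ln2\le3\Lambda$ mistakes on $A$. Stop if it makes at most $48k\Lambda$ mistakes on the whole catalog. There are $O(\ell\log(1/\delta))$ trials, each with expected cost $O(d^4\ell^6)$.

Consider the value of $k$ with $\mathrm{OPT}+1\le k<2(\mathrm{OPT}+1)$. With probability at least $1/2$, the set $A$ avoids the mistakes of a fixed best model, and then $h$ is realizable on $A$.

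A model with more than $48k\Lambda$ mistakes has more than $24\Lambda$ of them in $A$ in expectation. By the Chernoff bound, it has at most $3\Lambda$ of them in $A$ with probability at most $e^{-3\Lambda}$. The probability that this happens for some model is at most $e^{-2\Lambda}<1/4$.

Each trial at this value of $k$ thus stops with conditional probability at least $1/4$. With probability at least $1-\delta$, the procedure stops at this value or a smaller one, with at most $96\Lambda(\mathrm{OPT}+1)$ mistakes. ∎

## E Proof of Proposition 4.2

Let $s=10k$. For $c\in\mathcal H$, define

$$\Phi(c)=\sum_{u\in\mathcal H}e^{-\operatorname{dist}(c,u)/(2s)}\in[1,e^\Lambda].$$

Start at $c=h$. While some model $c'$ at distance $s$ from $c$ has $\Phi(c')\le0.9\,\Phi(c)$, move to it. There are at most $\Lambda/\ln(10/9)\le10\Lambda$ moves, so the final model $c$ has $\operatorname{dist}(c,h)\le100k\Lambda$.

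Draw $u$ from the distribution $\nu(u)=e^{-\operatorname{dist}(c,u)/(2s)}/\Phi(c)$. Then

$$\Lambda\ge\mathrm{Ent}(\nu)=\frac{\mathbb E\operatorname{dist}(c,u)}{2s}+\ln\Phi(c),$$

so $\mathbb E\operatorname{dist}(c,u)\le2s\Lambda$. The set $A=\{i:\Pr[u(i)\ne c(i)]\ge1/10\}$ therefore has at most $20s\Lambda=200k\Lambda$ items. Rate $A$ according to $c$.

Suppose that a model $g$ violates at most $k$ ratings and that $\operatorname{dist}(c,g)\ge s$. By Lemma 3.1(b), there is a model $c'$ such that $G=\Delta(c,c')$ has size $s$ and lies in $\Delta(c,g)$. Then $|G\cap A|\le k=s/10$. Hence the random variable $X=|G\cap\Delta(c,u)|/s\in[0,1]$ has mean at most $1/5$. Since $\operatorname{dist}(c',u)=\operatorname{dist}(c,u)+s-2sX$, convexity gives

$$\frac{\Phi(c')}{\Phi(c)}=\mathbb E\,e^{X-1/2}\le e^{-1/2}\Big(1+\frac{e-1}{5}\Big)<0.9.$$

This contradicts the choice of $c$. So every model violating at most $k$ ratings is within distance $10k$ of $c$, and within distance $110k\Lambda$ of $h$. ∎

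## F Proof of Proposition 4.3

Both parts use $m=\lfloor d/3\rfloor$ groups on separate triples of coordinates, as in Appendix C. In both parts $h\equiv+1$, which is induced by $(0,0,1)$ in each group.

(a) In each group, place at least $\lfloor N/m\rfloor$ items at distinct points $(\cos\varphi,\sin\varphi,1)$. Any arc of consecutive items can be the negative set of a model. At least $m/2$ groups have at most $2K/m$ ratings. Such a group has at least $N/m-1-2K/m\ge N/(2m)$ unrated items, and they form at most $2K/m$ arcs. One arc thus has at least $N/(4K)$ items. Labeling one such arc negative in each of these groups gives at least $mN/(8K)\ge dN/(40K)$ mistakes.

(b) **The catalog.** Let $B=\lfloor2K/m\rfloor+1$. Split the items into $mB$ blocks, $B$ per group, each of size $s$ or $s+1$, where $s=\lfloor N/(mB)\rfloor$. Since $mB\le3K$, we have $s\ge N/(6K)$. Rank the items of each block by an independent uniformly random permutation. The item of rank $r$ in block $b$ has features

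$$(-\cos\varphi_b,\ -\sin\varphi_b,\ 1+r\eta),\qquad\varphi_b=2\pi b/B,$$

where $\eta>0$ is sufficiently small. These vectors are pairwise non-parallel. Within a group they have two properties.

First, any single block can be the negative set of a model. For block $b$, use $\theta=(R\cos\varphi_b,R\sin\varphi_b,1)$ with $R=1+(s+2)\eta$.

Second, a model that labels an item of rank $r$ negative makes at least $\min(r,s)$ mistakes in its group. If $\theta_3\ge0$, all lower ranks in the same block are negative too. If $\theta_3<0$, the numbers $\theta_1\cos\varphi_b+\theta_2\sin\varphi_b$ sum to zero over $b$. One of them is nonnegative, and that whole block is negative.

**The service.** It treats each group separately.

- If the group has no negative rating, it labels the first wholly unrated block negative and the rest positive. If there is no such block, it labels the whole group positive.
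- If the group has a negative rating, it displays a model that fits the group's ratings, chosen by a fixed rule that depends only on that group. If none exists, it labels the whole group negative.

This service satisfies Assumption 2.2.

**The bound.** Until a group receives its first negative rating, nothing that the user sees depends on its ranks. The rank of that rated item is therefore uniform in its block. Call the group *lucky* if such a rating occurs and its rank is at most $s/4$. Each group is lucky with probability at most $1/4$.

At the end, more than $m/2$ groups have fewer than $B$ ratings. Consider one of them that is not lucky. If it has no negative rating, a whole block is mislabeled. Otherwise its first negative rating is still present, so either the second property applies or the whole group is mislabeled. In every case the group has at least $s/4$ mistakes. The expected total is at least

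$$\Big(\frac m2-\frac m4\Big)\frac s4\ge\frac{dN}{480K}.$$

Some fixed choice of the permutations attains this bound. ∎
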